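\documentclass{article}
\usepackage{fullpage,times,enumitem,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Nb}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\talk}{\mathrm{talk}}
\newcommand{\ALG}{\mathrm{LEDGER}}

\begin{document}

\title{Count Thy Neighbors:\\ The Minimax Regret of Adversarial Bandits in a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a social network play the same $K$-armed adversarial bandit for $T$ rounds, and each sees only the actions and losses of her neighbors. Celis and Salehi asked whether such agents can do without knowing their neighbors' sampling distributions, and how an agent's regret depends on her position in the network. We answer both questions for the adaptive adversary of their model. For $T\ge K^2$ and on every network, the minimax regret of an agent with $b$ neighbors is $\sqrt{(1+K/(b+1))T}$ up to polylogarithmic factors. The lower bound holds even if all other agents see every past loss and devote themselves to helping her. It is false for oblivious adversaries. The upper bound is attained for all agents at once, with high probability, by one algorithm that needs no message channel and no knowledge of the topology. Consequently no deviation, by one agent or by a coalition, improves anyone's worst-case regret by more than a polylogarithmic factor.
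\end{abstract}

\section{Introduction}

A physician sees which treatments her colleagues prescribe and how their patients fare. A farmer sees what is planted in nearby fields and how well it grows. Neither sees the reasoning behind these choices. Celis and Salehi \cite{CS17} model such situations by placing bandit learners on the vertices of a network and letting each one watch her neighbors. In the adversarial setting their algorithm needs one further input, the probability distribution from which each neighbor draws her action. They close with two problems: to weaken this assumption, and to determine how regret depends on an agent's position in an arbitrary network.

The two problems are linked, because a neighbor helps in two ways. Her action is an \emph{experiment}, which reveals the loss of one more arm. It is also \emph{advice}, which reflects what she has learned from her own neighbors, and they from theirs. The number of experiments an agent sees is limited by her degree, but the quality of the advice is not. This leads to the following question: \emph{Can one well-informed neighbor take the place of many ordinary ones, and can all agents get the most out of their neighbors at the same time?}

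The usual techniques answer neither part. Lower bounds for bandits hide a good arm among i.i.d.\ losses. A well-informed neighbor finds that arm and gives it away by playing it. Upper bounds for networks have agents copy the distribution of a well-connected neighbor \cite{BM19}. An agent who can only copy that neighbor's last \emph{action} is predictable, and an adaptive adversary exploits her in every round.

We show that the answers are no and yes, respectively. Up to logarithmic factors, the only feature of the network that matters to an agent is her degree. This is also the pattern reported in the simulations of \cite{CS17}.

\subsection{Summary of Our Results}

\paragraph{The Model.}
There are $K\ge2$ arms and at most $N$ agents, who form an undirected network. Agent $v$ has $b_v$ neighbors, and $\Nb(v)$ consists of $v$ and her neighbors. We use losses, which are one minus the rewards of \cite{CS17}. In each round $t=1,\dots,T$:
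\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item the adversary, who knows the algorithms and the entire past, chooses $\ell(t)\in[0,1]^K$;
\item simultaneously, each agent $v$ chooses an arm $a_v(t)$ using private randomness;
\item each agent $v$ observes $a_w(t)$ and $\ell_{a_w(t)}(t)$ for every $w\in\Nb(v)$, and nothing else.
\end{enumerate}
An agent knows $K,T,N$ and can tell her neighbors apart. Her \emph{regret} is
\[
R_v=\max_j\ \E\Big[\sum_{t=1}^T\big(\ell_{a_v(t)}(t)-\ell_j(t)\big)\Big].
\]
A \emph{profile} $\A$ assigns an algorithm to each agent, and $\cost_v(\A)$ is the supremum of $R_v$ over adversaries. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln(KTN)$.

\begin{thm}\label{thm:main}
Let $T\ge K^2$. For every network and every agent $v$,
\[
\inf_{\A}\cost_v(\A)=\tilde\Theta\left(\sqrt{\Big(1+\frac{K}{b_v+1}\Big)T}\right).
\]
The profile in which everyone runs the algorithm $\ALG$ attains this rate for all agents simultaneously.
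\end{thm}

\paragraph{The Lower Bound.}
The lower bound (Theorem~\ref{thm:lb}) allows the other agents to see all past losses, to coordinate freely and to ignore their own regret. It even allows them to send $v$ polylogarithmically many bits per round. The difficulty for $v$ is that she learns of changes in the losses too slowly, however well informed her neighbors are.

\paragraph{The Algorithm.}
The obstacle to the upper bound (Theorem~\ref{thm:ub}) is that degrees differ. An agent of degree $b$ would like each neighbor to explore about $K/b$ arms with probabilities that she can reconstruct. The natural way to do so costs that neighbor about $\sqrt{KT/b}$, which a neighbor of much larger degree cannot afford. We resolve this with a dichotomy. While the ranking of the arms is stable, the better-connected neighbor can publish a shrinking list of good arms at little cost. If the list runs out, then an arm has recovered from far behind, and the algorithm turns that recovery into \emph{negative regret}. This surplus pays for the additional exploration.

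\begin{rem}
Our guarantee is for the profile in which everyone follows the algorithm; we claim nothing for an agent whose neighbors deviate. The algorithm uses $\tilde O(\sqrt T)$ of its own actions as signals, and their losses count toward the regret. The power of the logarithm is large, and we have not optimized it.
\end{rem}

\section{Related Work}

Cesa-Bianchi, Gentile and Mansour \cite{CGM19} bound the average regret of agents who exchange messages over a network. Bar-On and Mansour \cite{BM19} obtain individual regret $\tilde O(\sqrt{(1+K/(b_v+1))T})$ for $T\ge K^2\ln K$, and Yi and Vojnovi\'c \cite{YV23} improve the logarithmic factors when $K$ is large. These are the closest upper bounds to ours. They are stated for oblivious adversaries, and agents send their sampling distributions in every round. Cohen, Hazan and Koren \cite{CHK16} show that side observations with unknown probabilities can be worthless in the adversarial setting.

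The closest lower bound is due to Shamir \cite{S14}. A learner who retains $m$ bits from each loss vector has regret $\Omega(\min\{T,\sqrt{KT/m}\})$, where the bits may depend only on the current loss vector and on earlier bits. Yi and Vojnovi\'c \cite{YV23} use this result to state a lower bound in terms of the degree. However, Shamir's restriction excludes a neighbor who acts on a history that the learner has not seen. In fact, against an oblivious adversary no such degree bound holds for all profiles (Proposition~\ref{prop:leaf}). Our lower bound lets the bits depend on the whole past. Adaptivity is also known to raise the memory needed for learning with experts \cite{PR23}. Repeating a random vector over a block of rounds is a standard device for delayed feedback \cite{WO02}.

Our algorithm borrows several tools. Its estimators use implicit exploration \cite{KNVM14,N15}, and its sampling rule is a weighted log-barrier \cite{FLLST16}. Negative regret and biased estimates have been used to compensate a rarely selected base algorithm \cite{ALNS17,FGMZ20}. Signaling through actions is common in multiplayer bandits with collisions \cite{BP19,BLPS20,G26}. To our knowledge, the use of one agent's negative regret to finance exploration for her neighbors is new.

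\section{Technical Overview for the Lower Bound}

\subsection{Formal Statement of Results}

\begin{thm}\label{thm:lb}
Fix a network, an agent $v$ and a horizon $T\ge1$. Let the other agents observe all past actions and loss vectors and communicate freely among themselves. Let each agent in $\Nb(v)$ also announce $m\ge0$ bits per round. For every profile there is an adversary, with losses in $\{0,\frac12,1\}$, such that
\[
R_v\ge\frac{\sqrt{\tau T}}{182},\qquad\text{where}\quad
\tau=\min\left\{T,\left\lceil\frac{K}{160\,(b_v+1)\ln(3K2^m)}\right\rceil\right\}.
\]
\end{thm}

Here $\tau$ is the time that $v$ needs to receive a small constant times $K$ bits. Every $\tau$ rounds, the adversary draws $K$ fresh signs that make each arm temporarily good or bad. In every round it also penalizes the arms that $v$ favors relative to a reference distribution. The penalty removes any advantage she could gain over that distribution. Since the penalty is determined by what $v$ knows, it is only weakly correlated with the fresh signs, and the best arm keeps its advantage.

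\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
The \emph{history} of $v$ consists of the actions, observed losses and announcements of the agents in $\Nb(v)$. Let $p(t)$ be the conditional distribution of $a_v(t)$ given her history. Her randomness is private, so we may assume that she draws $a_v(t)$ from $p(t)$ with fresh coins.

Split the rounds into $n=\lceil T/\tau\rceil\le2T/\tau$ blocks of length at most $\tau$, and let $\eps=1/(4\sqrt n)$. The adversary draws an arm $j^\star$ uniformly. At the start of each block it draws $\xi\in\{-1,1\}^K$ with independent coordinates, of mean $\eps$ at $j^\star$ and mean $0$ elsewhere. Let $\Lambda_j$ be the product of $1+\eps\xi_j$ over the \emph{earlier} blocks, and let $\pi_j=\Lambda_j/\sum_i\Lambda_i$. In round $t$ of the block the losses are
\[
\ell_j(t)=\frac12+\frac{z_j(t)-\xi_j}{4},\qquad
z_j(t)=\begin{cases}1&\text{if }p_j(t)>\pi_j,\\-1&\text{otherwise.}\end{cases}
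\]
The play depends on $j^\star$ only through the sign vectors. Hence $\pi$ is the posterior of $j^\star$ given $\mathcal F$, the record of all sign vectors and all play before the block.

\emph{The agent does no better than $\pi$.} In every round,
\begin{equation}\label{eq:nobetter}
\langle p(t)-\pi,\ell(t)\rangle=\tfrac14\big(\|p(t)-\pi\|_1-\langle p(t)-\pi,\xi\rangle\big)\ge0 .
\end{equation}

\emph{The arm $j^\star$ does better than $\pi$.} Given $\mathcal F$, the pair $(j^\star,\xi)$ takes the value $(j,x)$ with probability $\pi_j(1+\eps x_j)2^{-K}$. Let $\E_0$ be the expectation, given $\mathcal F$, when the block is instead played with a uniform $\xi$. Write $\Cov_\pi(x,z)=\sum_j\pi_jx_j(z_j-\langle\pi,z\rangle)$. Then
\begin{align}
\E\big[\langle\pi,\ell(t)\rangle-\ell_{j^\star}(t)\mid\mathcal F\big]
&=\E_0\sum_j\pi_j(1+\eps\xi_j)\big(\langle\pi,\ell(t)\rangle-\ell_j(t)\big)\nonumber\\
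&=-\eps\,\E_0\Cov_\pi(\xi,\ell(t))
=\frac\eps4\Big(1-\|\pi\|_2^2-\E_0\Cov_\pi(\xi,z(t))\Big).\label{eq:cov}
\end{align}
Given $\mathcal F$, the vector $z(t)$ is determined by at most $\tau-1$ further rounds of the history of $v$. It therefore lies in a fixed set of at most $M=(3K2^m)^{(b_v+1)(\tau-1)}$ vectors, and $\ln M\le K/160$. For each fixed $z$, the quantity $\Cov_\pi(\xi,z)$ is a Rademacher sum whose coefficient vector has Euclidean norm at most $2\|\pi\|_2$. The standard bound on the maximum of $M$ sub-Gaussian variables gives
\begin{equation}\label{eq:massart}
\E_0\Cov_\pi(\xi,z(t))\le2\|\pi\|_2\sqrt{2\ln M}.
\end{equation}

\emph{The posterior stays spread out.} We have $\E\|\pi\|_2^2=\E\pi_{j^\star}$ and $1/\sum_i\Lambda_i\le K^{-2}\sum_i1/\Lambda_i$. In each block, $\E[1+\eps\xi_{j^\star}]=1+\eps^2$, and $\E[1/(1+\eps\xi_i)]=1/(1-\eps^2)$ for $i\ne j^\star$. By independence,
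\begin{equation}\label{eq:spread}
\E\|\pi\|_2^2\le\frac1{K^2}\sum_i\E\frac{\Lambda_{j^\star}}{\Lambda_i}
\le\frac1K\Big(\frac{1+\eps^2}{1-\eps^2}\Big)^n\le\frac{e^{3/16}}K\le\frac5{4K}.
\end{equation}

Combining \eqref{eq:nobetter}--\eqref{eq:spread} with Jensen's inequality, in every round
\[
\E\big[\ell_{a_v(t)}(t)-\ell_{j^\star}(t)\big]\ge\frac\eps4\Big(1-\frac5{4K}-\sqrt{\frac{10\ln M}K}\Big)\ge\frac\eps4\Big(1-\frac58-\frac14\Big)=\frac\eps{32}.
\]
The sum over all rounds is at least $T/(128\sqrt n)\ge\sqrt{\tau T}/182$. Some fixed value of $j^\star$ attains this average, and it defines the required adversary.
\end{proof}

\section{Technical Overview for the Upper Bound}

\subsection{Preliminaries}

Time $t$ is the moment just after round $t$. Let $L_j(s,t]$ and $C_v(s,t]$ be the total losses of arm $j$ and of agent $v$ in rounds $s+1,\dots,t$. We write $L_j(t)$ and $C_v(t)$ when $s=0$, and use the same conventions for sums $\hat L$ of estimates $\hat\ell$. Put
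\[
L^\star(t)=\min_jL_j(t),\qquad \Reg_v(t)=C_v(t)-L^\star(t).
\]
Let $\iota=\lceil C_0\ln(KTN)\rceil$ for a large absolute constant $C_0$. Constants in $O(\cdot)$ are absolute and independent of $C_0$, so a spare factor of $\iota$ absorbs them. For each \emph{level} $k=0,1,\dots$ define
\[
\sigma_k=\iota^{9k}\sqrt T,\qquad \rho_k=\iota^{15}\sigma_k,\qquad c_k=\iota^2\rho_k,\qquad \Gamma_k=\iota^5\rho_k,\qquad G_k=\Gamma_{k+1}=\iota^{14}\rho_k .
\]
Informally, an agent at level $k$ explores $\iota^{18k}$ arms for her neighbors. This costs her $O(c_k)$ each time she restarts, and a surplus of $\Gamma_k$ pays for all restarts at that level.

\subsection{Formal Statement of Results}

\begin{thm}\label{thm:ub}
Let $T\ge K^2$ and let all agents run $\ALG$. On every network and against every adversary, with probability at least $1-1/T$, every agent $v$ satisfies
\[
\max_{t\le T}\Reg_v(t)\le\iota^{34}\sqrt{\Big(1+\frac K{b_v+1}\Big)T}.
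\]
\end{thm}

The failure event adds at most $1$ to $R_v$. Thus Theorems~\ref{thm:lb} and~\ref{thm:ub} give Theorem~\ref{thm:main}, and comparing their bounds gives the following.

\begin{cor}
Let $T\ge K^2$. For every network, every profile $\A$ and every agent $v$, we have $\cost_v(\ALG)\le\iota^{35}\cost_v(\A)$.
\end{cor}

In the game whose strategies are algorithms and whose costs are worst-case regrets, $\ALG$ is therefore a multiplicatively approximate Nash equilibrium, even against coalitions. An equilibrium statement of this kind was proposed in \cite{CS17}. It requires a lower bound for all deviations, including those that exploit a neighbor's advice, and Theorem~\ref{thm:lb} provides one.

\subsection{The $\ALG$ Algorithm}

An agent \emph{announces} a self-delimiting bit string by playing arms $1$ and $2$. The rounds so used are her \emph{talk rounds}.

\paragraph{Setup.}
Agent $v$ draws $o_v\in[K]$ uniformly and announces it. Her \emph{rank} of arm $j$ is $r_v(j)=1+((j-o_v)\bmod K)$. At level $k$ her \emph{own arms} are
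\[
J_v=\{j:r_v(j)\le\iota^{18k}\}=\{j:\sqrt{r_v(j)T}\le\sigma_k\}.
\]
Her \emph{supplier} for $j$ is a fixed agent $w\in\Nb(v)$ minimizing $r_w(j)$. Her \emph{base level} $h_v$ is the least $k$ such that every arm has rank at most $\iota^{18k}$ at its supplier. She announces $h_v$ and sets her \emph{budget} to $B_v=\rho_{h_v+1}$. With fixed-length encodings the setup takes at most $\iota$ rounds, after which we reset the clock to $0$.

\paragraph{Stages.}
The multiples of $W=\iota^2\lceil\sqrt T\rceil$ are \emph{checkpoints}, and the intervals between them are \emph{epochs}. Each agent divides time into \emph{stages}, which begin and end at checkpoints. During a stage she has a fixed level, a fixed role (\emph{leader} or \emph{follower}), and a shrinking \emph{list} $A_v\subseteq[K]$. She is a follower if, when the stage begins, some neighbor's last announced level is below $h_v$. Otherwise she is a leader. Levels never decrease, so a leader remains a leader.

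The first stage begins at time $0$ with level $h_v$ and list $[K]$. These data count as announced in the setup. We now describe a stage that begins at time $s$ at level $k$.

\paragraph{The public learner.}
The agent's \emph{options} are her own arms and one extra option $\bot$, which is omitted if $J_v=[K]$. Choosing $\bot$ means drawing an arm from a private distribution $q$ on $[K]\setminus J_v$, which depends on her role. Set
\[
\alpha_j=\frac1{r_v(j)},\quad \gamma_j=\frac1{\sqrt{r_v(j)T}}\quad(j\in J_v),\qquad \alpha_\bot=1,\quad\gamma_\bot=\frac{\rho_k}T .
\]
Each option $i$ has a score $V_i$, equal to $0$ at time $s$. Outside talk rounds she chooses $i$ with probability
\begin{equation}\label{eq:y}
y_i=\frac{\alpha_i\rho_k}{V_i-\lambda},
\end{equation}
where $\lambda<\min_iV_i$ is the unique value for which these sum to $1$. She then adds
\[
\hat\ell_i(t)=\frac{\ell_{a_v(t)}(t)}{y_i+\gamma_i}\,\one\{\text{option }i\text{ was chosen}\}
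\]
to each $V_i$. In a talk round she adds $\hat\ell_i(t)=1$ to every score. The scores obey the following rule.
\begin{quote}
\emph{Rebate rule.} The first time in a stage that a score exceeds the minimum score by at least $2G_k$, it is immediately reduced by $G_k$.
\end{quote}
A rebate never changes the minimum score.

For $j\notin J_v$, put $\hat\ell_j(t)=1$ in talk rounds and $\hat\ell_j(t)=\ell_{a_v(t)}(t)$ otherwise. The agent's \emph{ledger} for arm $j$ is $\hat L_j^v(t)=\sum_{t'\le t}\hat\ell_j(t')$. It is never reset or rebated. Her action reveals which option she chose, so \emph{her neighbors can compute $y$ and all her ledgers exactly}, although they cannot compute $q$.

\paragraph{Leaders.}
A leader uses her own ledger for $j\in J_v$ and her supplier's ledger for $j\notin J_v$. We denote it by $\hat L_j$. All her neighbors have level at least $h_v$, so $j$ is an own arm of the agent who keeps this ledger. Define
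\[
g_j=\begin{cases}0&j\in J_v,\\ \max\{0,\hat L_j(s)-C_v(s)-G_k\}&j\notin J_v,\end{cases}
\qquad D_j(t)=g_j+\hat L_j(s,t]-C_v(s,t].
\]
Each $j\notin J_v$ has a private score $U_j$, which starts at $g_j$ and receives the increments of $\hat L_j$. The private scores obey the rebate rule among themselves, from time $s$ on. The distribution $q$ is proportional to $e^{-\eta U_j}$, with $\eta=1/\sigma_k$. The list consists of the arms with $D_j<7G_k$ at every checkpoint of the stage so far. Initially it contains $J_v$.

\paragraph{Followers.}
A follower's \emph{guides} are the neighbors whose last announced level at time $s$ is below $h_v$. She drops a guide once that guide announces a new stage. At each checkpoint, her list is the union of the last announced lists of her remaining guides. The distribution $q$ is uniform on $A_v\setminus J_v$, and arbitrary if that set is empty.

\paragraph{Checkpoints.}
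Each agent keeps an integer $\beta_v$, which will be a lower bound on $L^\star$. Initially $\beta_v(0)=0$. Her \emph{surplus} is $S_v(t)=\beta_v(t)-C_v(t)$. At each checkpoint $t>0$ she does the following.
\begin{enumerate}[itemsep=0pt]
\item Set $\beta_v(t)=\max\big\{\lfloor C_v(t)-B_v\rfloor,\ \max_{w\in\Nb(v)}\beta_w(t-W)\big\}$ and update the list.
\item If she is a leader and the list is empty, increase $k$ by one.
\item While $S_v(t)\ge\Gamma_{k+1}$, increase $k$ by one.
\item If the level has changed or the list is empty, begin a new stage.
\item Announce $k$, $\beta_v(t)$, whether a new stage has begun, and the arms removed from the list. A new list is described by its removals from $[K]$.
\end{enumerate}
An announcement takes at most $\iota$ bits, plus $\iota$ bits per removed arm. Since $K\le\sqrt T$, it fits at the start of the next epoch. Every announced list is nonempty.

\subsection{Proof of Theorem~\ref{thm:ub}}

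Appendix~\ref{sec:conc} defines a \emph{good event} of probability at least $1-1/T$. On it the estimates concentrate and, for every $v$,
\begin{equation}\label{eq:budget}
B_v\le\iota^{33}\sqrt{\iota\,\big(1+K/(b_v+1)\big)T}.
\end{equation}
The rest of the argument is deterministic. Call a checkpoint $t^\circ$ \emph{regular} if every agent $w$ has begun at most $\iota^2$ stages at times up to $t^\circ$, and has $\Reg_w(t)\le B_w$ for all $t\le t^\circ$.

The next two lemmas assume the good event and a regular checkpoint $t^\circ$. They concern a stage of $v$ that begins at $s\le t^\circ$ at level $k$, and a time $t\le t^\circ+W$ in that stage, possibly its end. They are proved in Appendix~\ref{sec:app}.

\begin{lem}\label{lem:leader}
If $v$ is a leader, then
\[
\Reg_v(t)\le\max\{\Reg_v(s),-G_k\}+O(c_k)-G_k\one\{\text{the list becomes empty at }t\}.
\]
\end{lem}

\begin{lem}\label{lem:follower}
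If $v$ is a follower and $t$ is a checkpoint, then $S_v(t)\ge S_v(s)-O(\iota\Gamma_{h_v}+c_k)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We work on the good event and prove, by induction on the checkpoint $t^\circ$, that every agent $v$ satisfies:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Reg_v(t)\le B_v$ for all $t\le t^\circ$;
\item if a stage begins at $s\le t^\circ$ at level $k$, then $\Reg_v(s)\le B_v/2$ when $k=h_v$, and $\Reg_v(s)\le-\Gamma_k/2$ when $k>h_v$.
\end{enumerate}
Both hold at time $0$. Assume that they hold at $t^\circ$. Since $L^\star$ is nondecreasing, (i) and Step 1 give $\beta_v\le L^\star$, and hence $\Reg_v\le-S_v$, at all checkpoints up to $t^\circ$.

\emph{There are few stages.} We have $h_v\le1+\ln K$. By (ii), every level $k>h_v$ reached so far has $\Gamma_k\le2T$. Hence all levels are at most $\iota/2$. Let $n_v$ be the number of stages that $v$ has begun. At most $\iota/2$ of her stages have ended with a change of level. Each other completed stage was a follower stage in which all guides were dropped.

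If there are such stages, take a guide $u$ of the last one. As levels never decrease, $u$ was a guide in all of them, and she announced a new stage during each. Thus $n_v\le n_u+\iota/2$, and $h_u<h_v$. Induction on the base level gives $n_v\le1+(h_v+1)\iota/2\le\iota^2$. So $t^\circ$ is regular, and the two lemmas apply.

\emph{Claim (i).} Let $k$ be the level of $v$ in the epoch after $t^\circ$. If she is a leader, Lemma~\ref{lem:leader} and (ii) bound her regret throughout the epoch. The bound is $B_v/2+O(c_{h_v})\le B_v$ if $k=h_v$, and $-\Gamma_k/2+O(c_k)\le0$ if $k>h_v$.

If she is a follower, then she has always been one. She adopted level $k$ either at time $0$, with surplus $0$, or in Step 3, with surplus at least $\Gamma_k$. Summing Lemma~\ref{lem:follower} over the stages since then, she has lost at most $O(\iota^8\rho_{h_v}+\iota^4\rho_k)$ of surplus. Recall that $B_v=\iota^9\rho_{h_v}$, which is at most $\rho_k$ if $k>h_v$. Therefore, at both $t^\circ$ and $t^\circ+W$,
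\begin{equation}\label{eq:fol}
S_v\ge-B_v/2\quad\text{if }k=h_v,\qquad\qquad S_v\ge\Gamma_k/2\quad\text{if }k>h_v .
\end{equation}
Her regret in the epoch is at most $-S_v(t^\circ)+W\le B_v$. This proves (i) up to $t^\circ+W$ for all agents. Consequently $\Reg_v\le-S_v$ also holds at $t^\circ+W$.

\emph{Claim (ii).} Suppose that $v$ begins a stage at $t^\circ+W$ at level $k'$. If Step 3 raised her level, then $\Reg_v\le-S_v\le-\Gamma_{k'}$. If only Step 2 raised it, then $k'=k+1$, and Lemma~\ref{lem:leader} gives
\[
\Reg_v\le B_v/2+O(c_k)-G_k\le-\Gamma_{k+1}/2 .
\]
If her level did not change, then she was a follower and \eqref{eq:fol} applies.

This completes the induction. The setup adds at most $\iota$ to the regret, so (i) and \eqref{eq:budget} give the theorem.
\end{proof}

\subsection{Comparison to Alternate Approaches}

The simplest way to use a well-informed neighbor is to imitate her. The following observation uses the stability argument of \cite{CGM19,BM19}. It shows that imitation beats Theorem~\ref{thm:main} if either the adversary is oblivious or distributions are visible.

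\begin{prop}\label{prop:leaf}
Attach a leaf $v$ to a clique of $K$ agents. Then $v$ can attain regret $O(\sqrt{T\ln K})$ against oblivious adversaries. If she sees her neighbor's previous distribution, she can also attain it against adaptive adversaries.
\end{prop}

\begin{proof}
The clique members sample independently from a common exponential-weights distribution $p(t)$ with learning rate $\eta=\sqrt{\ln K/T}$. They observe arm $j$ with probability $P_j=1-(1-p_j)^K\ge Kp_j/(1+Kp_j)$ and use the unbiased estimator $\hat\ell_j=\ell_j\one\{j\text{ observed}\}/P_j$. Since $\sum_jp_j/P_j\le2$, their regret is at most $\ln K/\eta+\eta T$. Moreover $p_j(t+1)\ge p_j(t)(1-\eta\hat\ell_j(t))$, so $\E\langle p(t)-p(t+1),\ell(t+1)\rangle\le\eta$. A leaf who samples from $p(t)$ in round $t+1$ thus pays at most $\eta T+1$ more. Against an oblivious adversary, repeating her neighbor's last action has the same expected loss.
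\end{proof}

In our model the same leaf has regret $\Omega(\sqrt{KT/\ln K})$ for $T\ge K$. By Theorem~\ref{thm:lb}, restoring the rate $O(\sqrt{T\ln K})$ for large $K$ takes announcements of $\Omega(K/\ln K)$ bits per round. This answers the question of \cite{CS17} on weakening the assumption that distributions are visible. The degree rate needs no substitute for that assumption, and no substitute with polylogarithmically many bits per round improves on the degree rate by more than a polylogarithmic factor.

\section{Conclusion \& Future Work}

We have determined, up to logarithmic factors, the minimax regret of every agent in every network when agents observe only actions and losses and the adversary is adaptive. It depends on her degree alone, and all agents can attain it together.

It remains to find the correct power of the logarithm and to decide whether a dependence on $N$ is needed. For $T<K^2$ the lower bound still holds, but a well-connected agent may be unable to afford the announcement of a list, and we do not know whether all agents can be optimal at once. Directed networks are also open, since our algorithm passes the bounds $\beta_v$ along each edge in both directions.

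\appendix

\section{Analysis of $\ALG$}\label{sec:app}

\subsection{The Good Event}\label{sec:conc}

For an own arm $j$ of an agent, put $e_j=y_j/(y_j+2\gamma_j)$. Here $y$ is given by \eqref{eq:y} in every round, including talk rounds. For an interval $I$ of rounds, $\talk(I)$ is the number of talk rounds in $I$ of the agent in question.

\begin{lem}\label{lem:conc}
With probability at least $1-1/T$, \eqref{eq:budget} holds, and so do the following, for every agent and every interval $I$.
\begin{enumerate}[label=(\alph*)]
\item If $j$ is her own arm throughout $I$, her ledger satisfies
\[
\sum_Ie_j\ell_j-\iota/\gamma_j\ \le\ \hat L_j(I)\ \le\ L_j(I)+\iota/\gamma_j+\talk(I).
\]
\item If $I$ lies in a stage that has the option $\bot$, then
\[
\hat L_\bot(I)\le\sum_I\frac{y_\bot}{y_\bot+\gamma_\bot/2}\langle q,\ell\rangle+\iota/\gamma_\bot+\talk(I).
\]
\item If $I$ lies in a leader stage that has the option $\bot$, and $\hat\ell_j,e_j$ are those of the suppliers, then
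\[
-\frac1\eta\sum_I\ln\sum_jq_je^{-\eta\hat\ell_j}\ \ge\ \sum_I\sum_jq_je_j\ell_j-\iota/\eta .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The ranks of an arm at different agents are independent and uniform. Their minimum over $\Nb(v)$ exceeds $\lceil\iota K/(b_v+1)\rceil$ with probability at most $e^{-\iota}$. If this happens for no arm, then the minimality of $h_v$ gives $\iota^{18(h_v-1)}\le1+\iota K/(b_v+1)$. As $B_v=\iota^{24+9h_v}\sqrt T$, this implies \eqref{eq:budget}.

Let $\E_t$ condition on the past and on $\ell(t)$. Whether $t$ is a talk round is determined by the past. If an adapted sequence satisfies $\E_te^{X_t}\le1$, then by Markov's inequality $\sum_IX_t\le\iota$ for all intervals $I$, except with probability $T^2e^{-\iota}$.

Outside talk rounds, the inequality $e^x\le1+x/(1-x/2)$ for $x\in[0,1]$ gives
\[
\E_te^{\gamma_j\hat\ell_j}\le1+\gamma_j\ell_j,\qquad
\E_te^{\gamma_\bot\hat\ell_\bot}\le1+\gamma_\bot\frac{y_\bot}{y_\bot+\gamma_\bot/2}\langle q,\ell\rangle .
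\]
In every round, the inequality $e^{-x}\le1-x/(1+x)$ for $x\ge0$ gives
\begin{equation}\label{eq:mgf}
\E_te^{-\zeta\hat\ell_j}\le1-\zeta e_j\ell_j\qquad\text{for }0<\zeta\le\gamma_j .
\end{equation}
A leader's $\eta$ is at most her supplier's $\gamma_j$, so \eqref{eq:mgf} with $\zeta=\eta$ can be averaged over $q$. We may therefore take $X_t$ to be any of
\[
\gamma_j(\hat\ell_j-\ell_j),\quad
\gamma_\bot\Big(\hat\ell_\bot-\frac{y_\bot\langle q,\ell\rangle}{y_\bot+\gamma_\bot/2}\Big),\quad
\gamma_j(e_j\ell_j-\hat\ell_j),\quad
\ln\sum_jq_je^{-\eta\hat\ell_j}+\eta\sum_jq_je_j\ell_j .
\]
We set $X_t=0$ in rounds where the expression does not apply, which for the first two includes the talk rounds. A union bound over these $(2K+2)N$ sequences and the $KN$ rank events finishes the proof.
\end{proof}

For the rest of the appendix we assume this event and a regular checkpoint $t^\circ$. We consider only stages begun by time $t^\circ$, and times up to $t^\circ+W$. Each agent then has at most $\iota(T/W+1)+\iota^3K\le\rho_0$ talk rounds. Also $W\le\rho_0$. For an agent at level $k$, every error term in Lemma~\ref{lem:conc} is $O(\rho_k)$, both for her own options and for her suppliers' ledgers.

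Induction on Step 1 shows that $\beta_v$ increases by between $0$ and $W$ in each epoch. Steps 1 and 3 then give, at each checkpoint,
\begin{equation}\label{eq:beta}
|\beta_v-\beta_w|\le W\quad(w\in\Nb(v)),\qquad\qquad -B_v-1\le S_v<G_k,
\end{equation}
where $k$ is the level that $v$ chooses at that checkpoint. We drop the subscript $k$ when only one level is involved.

\subsection{The Public Learner}

\begin{lem}\label{lem:public}
At every time $t$ of a stage begun at $s$, both $\lambda$ and $\min_iV_i$ equal $C_v(s,t]+O(c)$. In particular, $C_v(s,t]\le\hat L_i(s,t]+O(c)$ for every option $i$.
\end{lem}

\begin{proof}
Consider the potential
\[
\Phi(V)=\max_{\mu<\min_iV_i}\Big\{\mu+\rho\sum_i\alpha_i\ln\frac{V_i-\mu}\rho\Big\}.
\]
The maximum is attained at $\mu=\lambda$, and $\Phi$ is concave with gradient $y$. Since $\sum_i\alpha_i\le\iota$, Equation~\eqref{eq:y} gives $0<\min_iV_i-\lambda\le\iota\rho$. The scores lie in $[0,T^2]$ and $y_i\le1$, so $1/K\le(V_i-\lambda)/\rho\le\iota+T^2$. Hence $|\Phi-\lambda|\le\iota^2\rho=c$, and $\Phi=O(c)$ at time $s$. It suffices to show that $\Phi$ increases by $C_v(s,t]+O(c)$.

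A talk round raises $\Phi$ by $1$, which is within $1$ of the agent's loss. A rebate to option $i$ at most halves $V_i-\lambda$, so it lowers $\Phi$ by between $0$ and $\rho\alpha_i\ln2$. Talk rounds and rebates therefore contribute a total error of $O(\iota\rho)$.

In any other round, the chosen option $i$ has some loss $\ell$, and only its score changes. It rises by $z=\ell/(y_i+\gamma_i)$. By concavity, $\Phi$ increases by at most $y_iz\le\ell$. Keeping $\mu$ at the old $\lambda$ shows that $\Phi$ increases by at least
\[
\rho\alpha_i\ln\Big(1+\frac{y_iz}{\rho\alpha_i}\Big)\ge y_iz-\frac1{2\rho\alpha_i}=\ell-\gamma_iz-\frac1{2\rho\alpha_i}.
\]
Since $1/\alpha_i\le\sigma^2/T$, the last terms sum to at most $\rho$. By Lemma~\ref{lem:conc}(a,b), the terms $\gamma_iz$ sum to at most
\[
\sum_i(\gamma_iT+\iota)\le2\sigma+\rho+(K+1)\iota=O(\rho).
\]
This proves the first claim. The second follows from $V_i\le\hat L_i(s,t]$.
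\end{proof}

\subsection{Leaders}

Fix a leader stage of $v$ that begins at $s$ at level $k$. We first show that any arm which looks competitive to $v$ is being explored often enough.

\begin{lem}\label{lem:explore}
Let round $t+1$ belong to the stage and let $x\ge1$. If $D_j(t)\le8G_k+x\rho_k$, then in that round the agent who keeps the ledger $\hat L_j$ has
\[
\frac{2\gamma_j}{y_j}\le\frac{x\rho_k}{2T}.
\]
\end{lem}

\begin{proof}
Let $w$ be that agent, $k'$ her level in round $t+1$, and $r=r_w(j)$. Then $\sqrt{rT}\le\min\{\sigma_k,\sigma_{k'}\}$. We claim that her public learner satisfies
\begin{equation}\label{eq:gap}
V_j-\lambda\le D_j(t)+2G_k+2G_{k'} .
\end{equation}
If $w=v$, this follows from Lemma~\ref{lem:public}. Suppose that $w\ne v$. In each earlier stage of $w$, her ledger for $j$ increased by at least her own loss minus $O(c_{k'})$. This is Lemma~\ref{lem:public} if $j$ was her own arm, and holds by definition otherwise. Applying Lemma~\ref{lem:public} to her current stage as well, we get
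\[
V_j-\lambda\le\hat L_j(t)-C_w(t)+O(\iota^2c_{k'}).
\]
The definition of $g_j$ gives $\hat L_j(t)-C_v(t)\le D_j(t)+G_k$. Equation~\eqref{eq:beta} at the latest checkpoint gives $C_v(t)-C_w(t)\le B_v+1+G_{k'}+2W$. Adding these inequalities proves \eqref{eq:gap}.

By \eqref{eq:y} and \eqref{eq:gap},
\[
\frac{2\gamma_j}{y_j}=\frac{2\sqrt{rT}}{T\rho_{k'}}(V_j-\lambda)
\le\frac{2\sigma_{k'}}{T\rho_{k'}}(10G_k+x\rho_k)+\frac{4\sigma_kG_{k'}}{T\rho_{k'}}
=\frac{\rho_k}T\Big(\frac{24}\iota+\frac{2x}{\iota^{15}}\Big)\le\frac{x\rho_k}{2T}.\qedhere
\]
\end{proof}

The next lemma is the source of negative regret. Once an arm falls far behind the leader, it never catches up within the stage.

\begin{lem}\label{lem:ratchet}
For every arm $j$ we have $D_j\ge-O(c)$ throughout the stage. If $D_j(t_1)\ge7G$, then $D_j(t)\ge G-O(c)$ at all times $t\ge t_1$ in the stage.
\end{lem}

\begin{proof}
The \emph{excess} of a score is its value without the rebate, minus the current minimum of its family (public or private). An excess is nonnegative. If it ever reaches $2G$, then the score has been rebated, and the excess remains at least $G$ from then on. For $j\in J_v$, Lemma~\ref{lem:public} shows that $D_j$ is the excess of $V_j$ up to $O(c)$. This proves both claims for own arms.

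For the other arms, let $F(t)=\min_{j\notin J_v}U_j(t)$ and $H(t)=F(t)-\hat L_\bot(s,t]$. Lemma~\ref{lem:public} gives
\begin{equation}\label{eq:three}
D_j=(\text{excess of }U_j)+H+(\text{excess of }V_\bot)+O(c).
\end{equation}
We will show that, for all $t_1\le t$ in the stage,
\begin{equation}\label{eq:H}
H(t)\ge\min\{H(t_1),G\}-O(c).
\end{equation}
Since $H(s)\ge0$, this gives $H\ge-O(c)$ and hence the first claim. If $D_j(t_1)\ge7G$, then one of the three terms in \eqref{eq:three} is at least $2G$ at $t_1$. That term stays above $G-O(c)$, which gives the second claim.

To prove \eqref{eq:H}, consider a round that starts with $H<G$. The excess of $V_\bot$ is at most $G+V_\bot-\lambda=G+\rho/y_\bot$. By \eqref{eq:three}, every arm with $U_j\le F+G$ has $D_j\le5G+\rho/y_\bot$. For these arms, Lemma~\ref{lem:explore} with $x=1/y_\bot$ gives $2\gamma_j/y_j\le\gamma_\bot/(2y_\bot)$ at the supplier. The remaining arms have total $q$-mass at most $Ke^{-\eta G}\le1/T$. Hence in such a round
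\begin{equation}\label{eq:eff}
\sum_jq_je_j\ell_j\ge\frac{y_\bot}{y_\bot+\gamma_\bot/2}\langle q,\ell\rangle-\frac1T .
\end{equation}

Let $\Psi=-\eta^{-1}\ln\sum_{j\notin J_v}e^{-\eta U_j}$, so that $F-\iota\sigma\le\Psi\le F$. The ledger increments of a round raise $\Psi$ by $-\eta^{-1}\ln\sum_jq_je^{-\eta\hat\ell_j}$. A score is at least $F+G$ just after its rebate, so all rebates together lower $\Psi$ by at most $K\sigma e^{-\eta G}\le\sigma$. Now take any interval of rounds that all start with $H<G$. Lemma~\ref{lem:conc}(c) bounds the increase of $\Psi$ from below, and Lemma~\ref{lem:conc}(b) bounds the increase of $\hat L_\bot$ from above. By \eqref{eq:eff}, $H$ decreases by at most $O(\rho)$ over the interval.

If $H<G$ at all times in $[t_1,t]$, this proves \eqref{eq:H}. Otherwise let $t_0\in[t_1,t]$ be the last time with $H\ge G$. If $t_0=t$ we are done. If not, then in round $t_0+1$ the minimum $F$ does not decrease, and $\hat L_\bot$ increases by at most $\max\{1,1/\gamma_\bot\}\le\rho$. All later rounds start with $H<G$, so $H(t)\ge G-O(\rho)$.
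\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leader}]
Let $j\notin J_v$ have supplier $w$. We first check that
\begin{equation}\label{eq:valid}
\hat L_j(s)\le L_j(s)+O(\rho_k).
\end{equation}
Let $t_0\le s$ be the checkpoint at which $j$ became an own arm of $w$. Lemma~\ref{lem:conc}(a) covers the interval $(t_0,s]$. If $t_0>0$, then $h_w<h_v$ and so $B_w\le\rho_k$. Up to time $t_0$ the ledger recorded the loss of $w$, except in talk rounds. By regularity,
\[
\hat L_j(t_0)\le C_w(t_0)+\rho_0\le L_j(t_0)+B_w+\rho_0 .
\]
This proves \eqref{eq:valid}.

For every arm $j$ we can write
\[
C_v(t)-L_j(t)=\big[C_v(s)-L_j(s)+g_j\big]+\big[\hat L_j(s,t]-L_j(s,t]\big]-D_j(t).
\]
If $g_j=0$, the first bracket is at most $\Reg_v(s)$. Otherwise it equals $\hat L_j(s)-L_j(s)-G$, which is at most $-G+O(\rho)$ by \eqref{eq:valid}. The second bracket is at most $O(\rho)$ by Lemma~\ref{lem:conc}(a). By Lemma~\ref{lem:ratchet}, $D_j(t)\ge-O(c)$, and $D_j(t)\ge G-O(c)$ for all $j$ if the list is empty. Taking the maximum over $j$ finishes the proof.
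\end{proof}

\subsection{Followers}

For a checkpoint $t$ in a stage of $v$ begun at $s$, define
\[
X_j(t)=L_j(s,t]-\big(\beta_v(t)-\beta_v(s)\big).
\]

\begin{lem}\label{lem:list}
Suppose that the stage has level $k$, that it does not end at $t\le t^\circ$, and that $j$ is on its list at $t$. Then $|X_j(t)|\le10G_k$. If $v$ is a follower, then moreover $|X_j(t)|\le21\Gamma_{h_v}$.
\end{lem}

\begin{proof}
Let $v$ be a leader. We have $D_j<7G$ at all checkpoints in $[s,t]$. Ledgers are nondecreasing, so $D_j\le7G+W\le8G$ at all times in $[s,t]$. Lemma~\ref{lem:explore} with $x=1$ gives $1-e_j\le\rho/(2T)$ in every round of $(s,t]$. By Lemma~\ref{lem:conc}(a), $|\hat L_j(s,t]-L_j(s,t]|=O(\rho)$. Now
\[
X_j(t)=\big(L_j(s,t]-\hat L_j(s,t]\big)+\big(D_j(t)-D_j(s)\big)-\big(S_v(t)-S_v(s)\big).
\]
In absolute value, the second term is at most $7G+O(c)$ by Lemma~\ref{lem:ratchet}, and the third is at most $G+B_v+1$ by \eqref{eq:beta}. Hence $|X_j(t)|\le10G$.

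For followers we use induction on the base level. Some guide $u$ listed $j$ at both $s-W$ and $t-W$, within a single stage of hers. (A negative time is read as $0$.) The level $k'$ of that stage satisfies $h_u\le k'<h_v$. Applying the lemma to $u$ at these two checkpoints gives
\[
\big|L_j(s-W,t-W]-\big(\beta_u(t-W)-\beta_u(s-W)\big)\big|\le20G_{k'}\le20\Gamma_{h_v}.
\]
By \eqref{eq:beta}, shifting the interval to $(s,t]$ and replacing $\beta_u$ by $\beta_v$ changes the left side by $O(W)$. Thus $|X_j(t)|\le21\Gamma_{h_v}\le10G_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:follower}]
We may assume $t>s$. By Lemma~\ref{lem:list}, $|X_j|\le22\Gamma_{h_v}$ at both ends of every epoch in $(s,t]$ during which $j$ is listed.

Suppose that the list of the last epoch contains an own arm $j$. Lemmas~\ref{lem:public} and~\ref{lem:conc}(a) give $C_v(s,t]\le L_j(s,t]+O(c)$. Hence $S_v(s)-S_v(t)\le X_j(t)+O(c)$, as required.

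Otherwise $A_v\setminus J_v$ is nonempty in the last epoch, and hence in all earlier epochs of the stage. Let $s=t_0<t_1<\dots<t_d=t$ be the checkpoints, let $A_i$ be this set in epoch $(t_{i-1},t_i]$, and let $n_i=|A_i|$. Lemmas~\ref{lem:public} and~\ref{lem:conc}(b) give $C_v(s,t]\le\sum_{(s,t]}\langle q,\ell\rangle+O(c)$. Therefore
\[
S_v(s)-S_v(t)\le\sum_{i=1}^d\frac1{n_i}\sum_{j\in A_i}\big(X_j(t_i)-X_j(t_{i-1})\big)+O(c).
\]
For $j\in A_1$, let $i(j)$ be the last epoch with $j\in A_i$. The weights $1/n_i$ are nondecreasing and $X_j(s)=0$. Summation by parts therefore bounds the contribution of $j$ by $44\Gamma_{h_v}/n_{i(j)}$. Order the arms by decreasing $i(j)$. The $r$-th arm in this order has $n_{i(j)}\ge r$, so $\sum_j1/n_{i(j)}\le1+\ln K\le\iota$. The double sum is thus at most $44\iota\Gamma_{h_v}$, which proves the lemma.
\end{proof}

\end{document}
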